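\documentclass[11pt]{article}
\usepackage{fullpage,times,parskip,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Src}{\mathcal{S}}
\newcommand{\Tgt}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pc}{P_{\mathrm{cls}}}
\newcommand{\Pd}{P_{\mathrm{dom}}}
\newcommand{\Pcell}{P_{\mathrm{cell}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Compare, Not Perturb: A Short Proof that\\ Contrastive Features Transfer Across Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear classifier that is trained on one domain and tested on others, using features from contrastive pre-training on all of them.
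Shen et al.\ (2022) proved that this classifier has vanishing target error when positive pairs come from a stochastic block model.
Their proof uses perturbation theory for eigenspaces and pseudoinverses.
We give a short proof that needs neither: it compares the learned encoder with an ideal encoder, and the learned head with the source class means.
The only tools are elementary linear algebra, Hoeffding's inequality and a net of the sphere.
The proof covers the full multi-domain theorem and improves its dependence on the regularization strength from $\eta^{-4}$ to $\eta^{-1}$.
\end{abstract}

\section{Introduction}

A classifier is often needed in a domain where no labels have been collected.
In unsupervised domain adaptation, the learner has labels from a source domain and only unlabeled examples from the target.
One effective method is to pre-train an encoder contrastively on all the examples and then fit a classifier on the source.

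\citet{shen} explained this success in a stochastic block model (SBM), whose edges are the positive pairs.
Suppose that sharing a class and sharing a domain each make an edge more likely.
Their main theorem says that ridge regression on the source then has target error $O(1/n)$, where $n$ is the number of examples per class and domain.

Their proof identifies the features by the Eckart--Young--Mirsky theorem, writes the predictions using a pseudoinverse, and evaluates this formula on the expected graph with Kronecker products.
To pass to the sampled graph, it uses Weyl's inequality, the Davis--Kahan theorem, a perturbation bound for pseudoinverses, the spectral bound of \citet{leirinaldo}, and a separate concentration bound for the number of edges.

In this paper, we prove the theorem without solving either optimization problem.
The learned encoder has no larger loss than the ideal one, and a dimension count turns this into closeness of their Gram matrices (Lemma~\ref{lem:encoder}).
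The learned head differs from a multiple of the source class means by another ridge solution, which we bound by comparing it with zero (Lemma~\ref{lem:head}).
Randomness enters through a single elementary norm bound (Lemma~\ref{lem:noise}).
The eigenvectors of the sampled graph never appear, and no matrix is inverted.
The resulting theorem holds for all $\eta>0$ simultaneously, with exponentially small failure probability.

\section{Related work}

\paragraph{Contrastive learning and transfer.}
\citet{haochen21} introduced the spectral contrastive loss and its reformulation as low-rank approximation.
The model, the theorem and the spectrum of the expected graph are due to \citet{shen}, whose proof is the only one we know of.
\citet{haochen22} prove transfer on more general graphs.
They use a different head and require a large ratio between connectivities, so their results do not imply this theorem.
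Their head is built from source class means, which we use as a comparison point for ridge regression.
\citet{zhou} study a regularized variant of the loss.
\citet{chen} bound classification error in an SBM by the risk of link-prediction pre-training, without domain shift.

\paragraph{Stability from optimality.}
Replacing Davis--Kahan by a comparison of objective values is an established idea; see the curvature lemma of \citet{vulei}.
Lemma~\ref{lem:encoder} adapts the argument of \citet[Theorem~4.8]{federer} for nearest-point projections onto sets of positive reach.
For rank constraints, the corresponding regularity is studied by \citet{luke}, and the first-order sensitivity by \citet{feppon} and \citet{breiding}.
Our dimension count comes from the textbook proof of the Eckart--Young theorem.
Bounding the noise term by its operator norm is standard in low-rank estimation \citep[e.g.,][]{negahban}, and Lemma~\ref{lem:noise} is the usual net argument \citep[Section~4.4]{vershynin}.
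Our contribution is the short route from these ideas to the transfer theorem. All three lemmas are proved below.

\section{Setup}
\label{sec:setup}

\paragraph{Data and graph.}
There are $r\ge2$ classes and $m\ge2$ domains.
An input $x\in\X$ has class $y_x$ and domain $d_x$.
Each class-domain pair, or \emph{cell}, contains $n$ inputs, so $N=|\X|=rmn$.
The source $\Src$ is domain~1 and the target is $\Tgt=\X\setminus\Src$. Let
\[
M_{xx'}=\begin{cases}
\rho & \text{same class, same domain},\\
\alpha & \text{same class, different domains},\\
\beta & \text{different classes, same domain},\\
\gamma & \text{different classes, different domains}.
\end{cases}
\]
Throughout, these probabilities satisfy
\[
\rho>\max\{\alpha,\beta\},\qquad \Delta:=\min\{\alpha,\beta\}-\gamma>0.
\]
Distinct inputs $x,x'$ are joined independently with probability $M_{xx'}$, and $A$ is the symmetric adjacency matrix.
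The diagonal entries $A_{xx}\in\{0,1\}$ are arbitrary, so loops may be sampled or omitted.

\paragraph{Pre-training.}
Let $k=r+m-1$. The encoder $f:\X\to\R^k$ is any minimizer of
\begin{equation}\label{eq:pre}
-2\sum_{x,x'}\frac{A_{xx'}}{\one^\top A\one}\,f(x)^\top f(x')
+\frac1{N^2}\sum_{x,x'}\big(f(x)^\top f(x')\big)^2 .
\end{equation}

\paragraph{Linear classification.}
Encode labels as $\vec y_x=e_{y_x}-\frac1r\one\in\R^r$. For $\eta>0$, the head is
\begin{equation}\label{eq:ridge}
\widehat B=\argmin_{B\in\R^{k\times r}}\ \frac1{|\Src|}\sum_{x\in\Src}\|B^\top f(x)-\vec y_x\|^2+\eta\|B\|_F^2 .
\end{equation}
The predicted class of $x$ is the index of a largest coordinate of $\widehat B^\top f(x)$.
The target error $\mathcal L_{0-1}$ is the fraction of $\Tgt$ that is misclassified.

\paragraph{Notation.}
For matrices, $\|\cdot\|$ is the operator norm, $\ip{U}{V}=\operatorname{tr}(U^\top V)$, and $\preceq$ is the positive semidefinite order.
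The diagonal projection $D$ keeps the source coordinates and sets the others to zero.

\section{Intuitions and analysis}
\label{sec:analysis}

\subsection{Simple example}

Consider the four-point example of \citet{shen}: $r=m=2$, $n=1$, and $A$ replaced by $M$.
List the two source points first. The labels are $y=(1,-1,1,-1)^\top$, and the learner sees
\[
Dy=(1,-1,0,0)^\top=\tfrac12(1,-1,1,-1)^\top+\tfrac12(1,-1,-1,1)^\top .
\]
Both summands are eigenvectors of $M$.
The first is half the full label vector.
The second has the smallest eigenvalue, so a three-dimensional encoder discards it.
If $F$ is the feature matrix, it follows that $FF^\top Dy$ is a positive multiple of $y$.
Thus the head $F^\top Dy$, which is the difference of the source class means, labels both domains correctly.
We will show that this identity survives sampling approximately, and that it also controls the ridge head.

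\subsection{Theory for the stochastic block model}

We first state the result for two domains.

\begin{theorem}\label{thm:main}
Let $m=2$, so that the feature dimension is $r+1$, and let $n\ge200r/\Delta^2$.
With probability at least $1-e^{-2rn}\ge0.999$, for every $\eta>0$,
\[
\mathcal L_{0-1}\le O\!\left(\frac{r\,(1+1/\eta)}{\Delta^2\,n}\right),
\]
where the implied constant is absolute.
\end{theorem}

Theorem~1 of \citet{shen} gives the bound $\mathrm{poly}(r)/(\eta^4\Delta^2n)$ for $n\ge\Omega(r/\Delta^2)$ and $\eta<(\alpha-\gamma)/(8r\rho)$.
Such $\eta$ are less than $1$, so Theorem~\ref{thm:main} implies it.

\paragraph{Proof sketch.}
Let $K$ and $L$ be the Gram matrices of the learned and ideal features, and let $Y$ be the label matrix.
As in the example, $LDY=\sigma Y$ for some $\sigma>0$.
Lemma~\ref{lem:head} bounds the error of the ridge scores by $KDY-\sigma Y=(K-L)DY$.
Lemma~\ref{lem:encoder} bounds $K-L$ by the noise in the graph, and Lemma~\ref{lem:noise} bounds that noise.
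Appendix~\ref{app:main} gives the complete argument for any number of domains.

The same features also identify the domain.

\begin{proposition}\label{prop:domain}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $0.999$, some linear classifier on $f(x)$ recovers $d_x$ on all but an $O(r^4/(\Delta^2n))$ fraction of $\X$.
\end{proposition}

The corresponding proposition of \citet{shen} has $\Delta^{-6}$ in place of $\Delta^{-2}$.

\section{Conclusion}

Transfer in the block model follows from one property: the Gram matrix of the features maps the source labels close to a multiple of the full labels.
Comparing objective values is enough both to establish this property and to use it.
Lemmas~\ref{lem:encoder} and~\ref{lem:head} are deterministic and assume no block structure, so they may be useful for other models of positive pairs.

\appendix

\section{Additional details for Section~\ref{sec:analysis}}

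\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We prove a version for $m$ domains that also controls the scores.
Let $\mu$ be the common row sum of $M$, and put
\[
\lambda=n\big(\rho-\beta+(m-1)(\alpha-\gamma)\big),\qquad \theta=\lambda/\mu .
\]
The number $\theta$ is positive and does not depend on $n$.

\begin{theorem}\label{thm:general}
In the setting of Section~\ref{sec:setup}, let $n\ge100rm/\Delta^2$.
With probability at least $1-e^{-N}$, for every minimizer $f$ of \eqref{eq:pre} and every $\eta>0$,
\begin{equation}\label{eq:scores}
\frac1N\sum_{x\in\X}\|\widehat B^\top f(x)-c\,\vec y_x\|^2\le c^2\mathcal E,
\qquad\text{where}\quad
c=\frac{\theta}{\theta+\eta},\quad
\mathcal E=\frac{12800\,km^2(1+m/\eta)}{\Delta^2n}.
\end{equation}
Moreover, at most a $2\mathcal E$ fraction of $\X$ is misclassified, and $\mathcal L_{0-1}\le4\mathcal E$.
\end{theorem}

Theorem~\ref{thm:main} is the case $m=2$. The first lemma handles the encoder.

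\begin{lemma}\label{lem:encoder}
Let $G,\bar G$ be symmetric $N\times N$ matrices, and let $P$ be an orthogonal projection of rank $k$ that commutes with $\bar G$.
Put $Q=I-P$ and $L=\bar GP$, and suppose that $L\succeq aP$ and $\bar GQ\preceq bQ$, where $a>b\ge0$.
If $K\succeq0$ has rank at most $k$ and $\|G-K\|_F\le\|G-L\|_F$, then
\[
\|K-L\|_F\le\frac{a}{a-b}\,\sqrt{8k}\,\|G-\bar G\| .
\]
\end{lemma}

\begin{proof}
Let $H=K-L$. On $\ker K$, the matrix $aQ-H$ agrees with $aQ+L\succeq aI$.
Applying it to $N-k$ orthonormal vectors of this kernel gives
\[
\|aQ-H\|_F^2\ge(N-k)a^2=\|aQ\|_F^2,
\qquad\text{that is,}\qquad 2a\ip{Q}{H}\le\|H\|_F^2 .
\]
Since $QL=0$ and $K\succeq0$, we also have
$\ip{\bar GQ}{H}=\ip{\bar GQ}{K}\le b\ip{Q}{K}=b\ip{Q}{H}$.
Now expand the hypothesis $\|(G-L)-H\|_F^2\le\|G-L\|_F^2$, using $G-L=\bar GQ+(G-\bar G)$:
\[
\|H\|_F^2\le2\ip{\bar GQ}{H}+2\ip{G-\bar G}{H}
\le\frac ba\|H\|_F^2+2\sqrt{2k}\,\|G-\bar G\|\,\|H\|_F .
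\]
The last term comes from Cauchy--Schwarz on the at most $2k$ nonzero eigenvalues of $H$.
Rearranging proves the claim.
\end{proof}

The second lemma handles the head. Its conclusion concerns all rows, although only the source rows are fitted.

\begin{lemma}\label{lem:head}
Let $F\in\R^{N\times k}$, $Y\in\R^{N\times r}$ and $\sigma,\tau>0$, and put $R=FF^\top DY-\sigma Y$.
If $\widehat B$ minimizes $\|D(FB-Y)\|_F^2+\tau\|B\|_F^2$, then
\[
\|(\sigma+\tau)F\widehat B-\sigma Y\|_F\le\big(1+\|F\|/\sqrt\tau\big)\,\|R\|_F .
\]
\end{lemma}

\begin{proof}
The normal equation is $(F^\top DF+\tau I)\widehat B=F^\top DY$.
Hence $U=F^\top DY-(\sigma+\tau)\widehat B$ satisfies
\[
(F^\top DF+\tau I)\,U=F^\top DFF^\top DY-\sigma F^\top DY=F^\top DR .
\]
So $U$ minimizes the same convex objective with $R$ in place of $Y$.
Comparing with $B=0$ gives $\tau\|U\|_F^2\le\|R\|_F^2$.
The claim follows because $(\sigma+\tau)F\widehat B-\sigma Y=R-FU$.
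\end{proof}

The third lemma uses the inequality of \citet{hoeffding}: a sum of independent centered variables, lying in intervals of lengths $\ell_i$, exceeds $s$ in absolute value with probability at most $2\exp(-2s^2/\sum_i\ell_i^2)$.

\begin{lemma}\label{lem:noise}
With probability at least $1-e^{-N}$, we have $\|A-M\|\le5\sqrt N$.
\end{lemma}

\begin{proof}
The diagonal part of $A-M$ has norm at most $1$. Let $W$ be the off-diagonal part.
For a unit vector $v$, the sum $v^\top Wv=\sum_{x<x'}2v_xv_{x'}W_{xx'}$ has $\sum_i\ell_i^2\le2$.
So $|v^\top Wv|>2\sqrt N$ with probability at most $2e^{-4N}$.
Let $\mathcal N$ be a maximal $\frac14$-separated subset of the unit sphere. Comparing volumes gives $|\mathcal N|\le9^N$.
Every unit vector is within $\frac14$ of $\mathcal N$, so
$\|W\|\le\max_{v\in\mathcal N}|v^\top Wv|+\frac12\|W\|$.
Thus $\|W\|\le4\sqrt N$ except with probability $2\cdot9^Ne^{-4N}\le e^{-N}$.
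\end{proof}

It remains to apply the lemmas to the block model.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $F$ and $Y$ have rows $f(x)^\top/\sqrt N$ and $\vec y_x^{\,\top}/\sqrt N$, and set
\[
K=FF^\top,\qquad \hat\mu=\one^\top A\one/N,\qquad G=A/\hat\mu,\qquad \bar G=M/\mu .
\]
The matrix $\bar G$ is symmetric and stochastic, so $\|\bar G\|=1$.

\textbf{Step 1 (Expected graph).}
Let $P_0,\Pc,\Pd,\Pcell$ be the orthogonal projections of $\R^\X$ that average over $\X$, over each class, over each domain and over each cell.
The cells have equal size, so $\Pc\Pd=P_0$.
Hence $P=\Pc+\Pd-P_0$ is an orthogonal projection of rank $r+m-1=k$.
Put $\kappa=\rho-\alpha-\beta+\gamma$ and $\lambda'=n(\rho-\alpha+(r-1)(\beta-\gamma))$.
Comparing entries and regrouping gives
\begin{align*}
M&=\gamma NP_0+(\alpha-\gamma)mn\Pc+(\beta-\gamma)rn\Pd+\kappa n\Pcell\\
 &=\mu P_0+\lambda(\Pc-P_0)+\lambda'(\Pd-P_0)+\kappa n(\Pcell-P).
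\end{align*}
The four projections in the last line are mutually orthogonal, and the first three sum to $P$.
Both $\rho-\alpha$ and $\rho-\beta$ exceed $\kappa_+=\max\{\kappa,0\}$, so $\lambda$ and $\lambda'$ are at least $n(\kappa_++\Delta)$, and so is $\mu=\|M\|$.
Thus $\bar G$, $P$ and $L=\bar GP$ satisfy the conditions of Lemma~\ref{lem:encoder} with
\[
a=n(\kappa_++\Delta)/\mu\le\theta\le1,\qquad b=n\kappa_+/\mu .
\]
The labels sum to zero on the source, so $P_0DY=\Pd DY=0$.
The source contains a $1/m$ fraction of each class, so $\Pc DY=Y/m$. Therefore
\begin{equation}\label{eq:transfer}
LDY=(\theta/m)\,Y .
\end{equation}

\textbf{Step 2 (Pre-training).}
Let $\delta=5\sqrt N/(n\Delta)$, which is at most $\frac12$ by the assumption on $n$.
On the event of Lemma~\ref{lem:noise},
\[
|\hat\mu-\mu|=|\one^\top(A-M)\one|/N\le\|A-M\|\le\delta n\Delta\le\mu/2 .
\]
In particular $\hat\mu\ge\mu/2$, and
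\[
\|G-\bar G\|=\frac{\|A-M+(\mu-\hat\mu)\bar G\|}{\hat\mu}\le\frac{4\delta n\Delta}{\mu}=4\delta(a-b)\le2 .
\]
The loss \eqref{eq:pre} equals $-2\ip{G}{K}+\|K\|_F^2=\|G-K\|_F^2-\|G\|_F^2$.
Since $L\succeq0$ has rank $k$, it is the Gram matrix of a competing encoder.
So $\|G-K\|_F\le\|G-L\|_F$, and Lemma~\ref{lem:encoder} gives
\begin{equation}\label{eq:gram}
\|K-L\|_F^2\le128\,k\,\theta^2\delta^2 .
\end{equation}
Also, the gradient $-4(G-K)F$ of the loss vanishes, so $K^2=GK$.
Hence $\|F\|^2=\|K\|\le\|G\|\le3$.

\textbf{Step 3 (Linear probing).}
After division by $m$, the objective \eqref{eq:ridge} is that of Lemma~\ref{lem:head} with $\tau=\eta/m$.
Take $\sigma=\theta/m$, so that $\sigma/(\sigma+\tau)=c$ and, by \eqref{eq:transfer}, $R=(K-L)DY$.
We have $Y^\top DY=(I-\frac1r\one\one^\top)/(rm)$, so $\|DY\|^2=1/(rm)$.
Lemma~\ref{lem:head} and \eqref{eq:gram} now give
\[
\|F\widehat B-cY\|_F^2
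\le\frac{m^2}{(\theta+\eta)^2}\Big(1+\sqrt{3m/\eta}\Big)^2\,\frac{128\,k\,\theta^2\delta^2}{rm}
\le c^2\mathcal E ,
\]
using $(1+\sqrt{3t})^2\le4(1+t)$ and $\delta^2=25rm/(\Delta^2n)$. This is \eqref{eq:scores}.

Finally, the correct coordinate of $c\,\vec y_x$ exceeds every other coordinate by $c$.
A misclassified input therefore has $\|\widehat B^\top f(x)-c\,\vec y_x\|^2\ge c^2/2$.
By \eqref{eq:scores} there are at most $2\mathcal EN$ such inputs, and $|\Tgt|\ge N/2$.
\end{proof}

\paragraph{Recovering the multi-domain statement of \citet{shen}.}
The theorem in their Appendix~A.1 fixes $\zeta>0$ and $\epsilon\in(0,\frac12)$, and takes $n\ge\Omega(rm/\Delta^2)$ and $0<\eta\le(\alpha-\gamma)\epsilon/(2r\rho)$.
It asserts, for a deterministic scale $\tilde\xi\in[1-\epsilon,1]$ and with probability at least $1-n^{-\zeta}$, that
\[
\sum_{x\in\Tgt}\|\widehat B^\top f(x)-\tilde\xi\,\vec y_x\|^2\le\frac{\mathrm{poly}(r,m)}{\eta^4\Delta^2},
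\qquad
\mathcal L_{0-1}\le\frac{\mathrm{poly}(r,m)}{\eta^4\Delta^2n}.
\]
To obtain it, apply Theorem~\ref{thm:general} with $n\ge\max\{100,\zeta^2\}\,rm/\Delta^2$ and $\tilde\xi=c$.
Then $\zeta\log n\le n\le N$, so $e^{-N}\le n^{-\zeta}$.
Since $\lambda\ge nm(\alpha-\gamma)/2$ and $\mu\le N\rho$, we have $\eta\le\epsilon\theta$, and so $c\in[1-\epsilon,1]$.
Both bounds follow from $1+m/\eta\le2m/\eta\le2m/\eta^4$.

Their statement introduces $\tilde\xi$ before $\eta$, but the scale constructed in their proof is this same $c$, which depends on $\eta$.
That dependence is necessary: by \eqref{eq:scores}, any other fixed scale makes the sum grow linearly in $n$.

\subsection{Proof of Proposition~\ref{prop:domain}}

\begin{proof}
Exchanging the roles of class and domain swaps $r$ with $m$ and $\alpha$ with $\beta$.
It leaves $k$, $\Delta$, the hypotheses and the loss \eqref{eq:pre} unchanged.
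Apply Theorem~\ref{thm:general} after this exchange, with $\eta=1$.
The head trained on class~1 to predict the domain errs on an $O(kr^2(1+r)/(\Delta^2n))$ fraction of $\X$, and $k=r+1$.
\end{proof}

\end{document}
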